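# Arbitrage pricing of American contingent claims on sampled scenario trees – a homogenization approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a scenario tree, the buyer's and seller's prices of an American contingent claim are optimum values of linear programs. This paper asks what these programs compute when the tree is generated by sampling. The number of stages grows, every node has a fixed number $b$ of children, and the arbitrage-free one-period markets at different nodes are independent and identically distributed. Under diffusive scaling with moment and nondegeneracy conditions, and for bounded Lipschitz payoffs of the log-price path, both prices converge in probability to prices in an uncertain volatility model. The limiting set of covariances is deterministic, but in general it is larger than the average of the one-period sets. For one lognormal asset with volatility $\sigma$, sampled with rejection of arbitrage, the two prices of an American put converge to Black–Scholes prices with volatilities $\sigma_-$ and $\sigma_+$. As $b\to\infty$, $\sigma_-$ is of order $\sigma/b$, while $\sigma_+^2/\sigma^2=\ln\frac{\pi b^2}{4\ln b}+o(1)$.

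## 1 Introduction

A *sampled scenario tree* is a finite market model in which the returns leading from each node to its $b$ children are drawn at random. The simplest example draws them independently from a lognormal distribution and repeats the draw if it contains an arbitrage. Antithetic and moment-matched samples are common variants. Pennanen and King [21] showed that, on any arbitrage-free tree, the buyer's and seller's prices of an American contingent claim (ACC) can be found by linear programming. They closed by observing that such trees may be regarded as discretizations of continuous models. If the discretization is sampled, the two prices are random variables. Do they settle down as the time step shrinks, and if so, in which model are they prices?

For trees that repeat one fixed branching, limits of this kind are known. Complete trees were treated by He [15]. For incomplete multinomial trees, Nakajima, Kumon, Takemura and Takeuchi [19] showed that the seller's price of a European claim converges to a price in an uncertain volatility model [3], whose variances are those of the one-period martingale measures. This is the result closest to ours. Dolinsky, Nutz and Soner [11] and Criens [9] give related limit theorems in which the uncertainty is prescribed period by period. Sampled trees were used for American options by Broadie and Glasserman [5], who fix the number of stages and average over the children instead of hedging. Arbitrage in generated trees is discussed by Geyer, Hanke and Weissensteiner [14], and Obłój and Wiesel [20] study superhedging prices estimated from a growing sample over a fixed number of periods. We know of no limit theorem for arbitrage bounds on trees that are resampled at every node.

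This paper proves one for bounded Lipschitz claims, under the sampling assumptions of Section 2. The difficulty is that a martingale measure is chosen after the whole tree has been drawn. It can steer towards favorable subtrees, and among exponentially many nodes there are always very atypical ones. We obtain three results. First, both prices converge to uncertain volatility prices, with a deterministic set $\Gamma$ of covariances that is determined by the prices of quadratic claims. Second, if sibling returns are distinct under the limiting sampling law, the arbitrage-free interval closes for all such claims exactly when the trees are complete. Third, for incomplete lognormal Monte Carlo trees, $\Gamma$ is strictly larger than the average of the one-period sets, so averaging the formula of [19] gives the wrong limit. For one asset and large $b$, we find the upper end of $\Gamma$ up to $o(1)$ and the lower end up to a constant factor.

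The convergence theorem is analogous to stochastic homogenization of fully nonlinear equations [7], but here the randomness is indexed by histories rather than by points in space. The prices of quadratic claims solve a recursive distributional equation; see [1] for a survey and [2] for a recent min-max example. Our proofs borrow the tightness argument of Dekking and Host [10] and the smoothing argument of Krylov [18]. The main additional ingredient is Lemma 3, which bounds the seller's price of independent noise uniformly in the horizon.

Section 2 sets up the model. Section 3 constructs $\Gamma$, and Section 4 proves the convergence of the two prices. Section 5 determines when they have a common limit. Monte Carlo trees are analyzed in Section 6.

## 2 Preliminaries

There are $J$ risky securities and a numéraire, traded without frictions. Fix $b\ge J+1$. A *branching* is a tuple $\xi=(\xi_1,\dots,\xi_b)$ of nonzero vectors in $\mathbb R^J$ whose convex hull contains the origin in its interior. The branchings form an open set $\mathcal B$. Put
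$$
\mathcal Q(\xi)=\Big\{q\in\mathbb R^b_+\ \Big|\ \sum_i q_i=1,\ \sum_i q_i\xi_i=0\Big\},\qquad \bar q_i(\xi)=\max_{q\in\mathcal Q(\xi)}q_i .
$$
The $J+1$ equations are linearly independent and have a strictly positive solution. Hence $\mathcal Q(\xi)$ has dimension $b-J-1$ and depends continuously on $\xi\in\mathcal B$. Since $\xi_i\ne0$, we have $\bar q_i<1$.

For a law $\mu$ on $\mathcal B$, the *$\mu$-tree* is the infinite $b$-ary tree with independent $\mu$-distributed branchings at its nodes. The edge from a node to its $i$th child carries the vector $\xi_i$ of that node. The vector on the $k$th edge of a scenario is denoted by $\eta_k$.

The $K$th market has time step $h=1/K$ and consists of stages $0,\dots,K$ of a $\mu_K$-tree. Every scenario has positive probability, and the discounted prices are
$$
\beta_kS^j_k=S^j_0\prod_{l=1}^k\big(1+\sqrt h\,\eta^j_l\big)=S_0^j\exp(x^j_k),\qquad j=1,\dots,J,
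$$
where $\beta$ is the discount process. We make the following standing assumption.

**(A)** The laws $\mu_K$ converge weakly to a law $\mu$ on $\mathcal B$, each of their moments is bounded in $K$, and $1+\sqrt h\,\xi_i^j>0$ holds $\mu_K$-almost surely.

**Example 1 (Monte Carlo trees)** *Let $\Sigma$ be positive definite. Draw $\zeta_1,\dots,\zeta_b$ independently from $N(0,\Sigma)$, define $\xi$ by*
$$
1+\sqrt h\,\xi_i^j=\exp\big(\sqrt h\,\zeta_i^j-h\Sigma_{jj}/2\big),
$$
*and repeat until $\xi\in\mathcal B$. Up to a null set, the rejected draws are those with an arbitrage. Since the boundary of $\mathcal B$ is Lebesgue-null, (A) holds with $\mu$ equal to $N(0,\Sigma)^{\otimes b}$ conditioned on $\mathcal B$.*

The martingale measures $Q\in\mathcal M$ are obtained by selecting a transition vector from $\mathcal Q(\xi)$ at every node. The market is thus arbitrage-free, and it is complete exactly when $b=J+1$. For a function $Y$ of finitely many stages of the scenario, let
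$$
\mathcal E Y=\max_{Q\in\mathcal M}E^QY,
$$
and let $\mathcal E_n$ be the same operation on the subtree rooted at a node $n$. These operations are monotone and sublinear, and they have the tower property. We reserve $\mathbb P$, $\mathbb E$ and $\|\cdot\|_s$ for the sampling of the tree.

Write $x(t)=x_{\lfloor Kt\rfloor}$. We consider ACCs with discounted payoffs $\beta_kX_k=\Phi(kh,x)$, where $\Phi$ is nonnegative and bounded and satisfies
$$
|\Phi(t,\omega)-\Phi(t',\omega')|\le C\Big(|t-t'|+\sup_{u\le1}|\omega(u\wedge t)-\omega'(u\wedge t')|\Big) \tag{1}
$$
for $t,t'\in[0,1]$ and càdlàg paths $\omega,\omega'$. We call such $\Phi$ *admissible*. With a constant interest rate, this covers American puts, basket puts and capped look-back options.

The *buyer's price* $\pi_K^-$ is the largest amount that the holder can borrow and surely repay by trading and exercising. The *seller's price* $\pi_K^+$ is the least capital needed to hedge against every exercise. We will use these prices only through the following result [21, Theorems 4 and 5]; see also [8] and [13, Chapters 6 and 7].

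**Theorem 2** *With $\tau$ ranging over the stopping times with values in $\{0,\dots,K\}$,*
$$
\pi_K^-=\min_{Q\in\mathcal M}\max_\tau E^Q\beta_\tau X_\tau,\qquad \pi_K^+=\max_{Q\in\mathcal M}\max_\tau E^Q\beta_\tau X_\tau .
$$

Constants $C$ may depend on $b$, $J$, the sampling laws and $\Phi$. Further dependence is shown by subscripts. Matrices carry the trace inner product and the associated norm.

## 3 Noise and quadratic claims

A *mark* is a family $(Y_n)$ obtained by applying one measurable function to the subtree rooted at each node $n$. The marks at stage $k$ are independent of each other and of the branchings at earlier stages. We write $Y_k$ for the mark of the node that a scenario visits at stage $k$. An example is $F_n=\max_i|\xi_i|^2$, where $\xi$ is the branching at $n$. Note that $|\eta_{k+1}|^2\le F_k$.

**Lemma 3** *There are $s\ge2$ and $C$ such that, on the $\mu$-tree and on the $\mu_K$-trees with $K$ large, every mark satisfies*
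$$
\big\|\,\mathcal E|Y_k|\,\big\|_s\le C\|Y_0\|_s\qquad\text{for all }k\ge0 .
$$

**Proof.** By dominated convergence, we can choose $s\ge2$ with $\mathbb E\sum_i\bar q_i^{\,s}<1$ under $\mu$. Since the $\bar q_i$ are continuous, there is a $\rho_0<1$ such that $\mathbb E\sum_i\bar q_i^{\,s}\le\rho_0^s$ under $\mu$ and under $\mu_K$ for large $K$.

For a random variable $D\ge0$, define $TD=\max_{q\in\mathcal Q(\xi)}\sum_iq_iD^i$, where the $D^i$ are independent copies of $D$, independent of $\xi$. By the tower property, $\mathcal E|Y_k|$ has the law of $T^k|Y_0|$. If $D^*$ is the second largest of the $D^i$, then for $c\ge0$,
$$
(TD-c)^+\le\max_i\bar q_iD^i+(D^*-c)^+,\qquad \big((D^*-c)^+\big)^s\le\sum_{i\ne j}(D^i)^s1_{\{D^j>c\}} .
$$
Also, $\|\max_i\bar q_iD^i\|_s\le\rho_0\|D\|_s$. Fix $\delta>0$ so small that $\rho:=\rho_0+(b^2\delta)^{1/s}<1$. We obtain
$$
\mathbb P(D>c)\le\delta\quad\Longrightarrow\quad\|(TD-c)^+\|_s\le\rho\|D\|_s. \tag{2}
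$$

Now let $D_0=|Y_0|$, $c_k=\|D_k\|_s/\delta$ and $D_{k+1}=(TD_k-c_k)^+$. By Markov's inequality and (2), $\|D_k\|_s\le\rho^k\|Y_0\|_s$. The map $T$ preserves stochastic order and commutes with the addition of constants, so $T^k|Y_0|$ is stochastically dominated by $c_0+\dots+c_{k-1}+D_k$. This gives the claim with $C=1+1/(\delta(1-\rho))$. $\square$

Zero returns were excluded for the sake of this lemma. If every node had two children with zero return, $\mathcal E|Y_k|$ would be at least the maximum of $2^k$ independent copies of $|Y_0|$.

For a symmetric matrix $A$ and $L\ge1$, define
$$
V_L(A)=\mathcal E\sum_{k=1}^L\eta_k\cdot A\eta_k,\qquad \Gamma_L=\Big\{\frac1LE^Q\sum_{k=1}^L\eta_k\eta_k^\top\ \Big|\ Q\in\mathcal M\Big\}.
$$
Thus $\Gamma_L$ is a random compact convex set with support function $V_L/L$. We set $V_0=0$.

**Theorem 4** *There is a deterministic compact convex set $\Gamma$ of positive semidefinite matrices whose support function $G$ satisfies, on the $\mu$-tree,*
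$$
0\le LG(A)-\mathbb EV_L(A)\le C|A|,\qquad \mathbb E|V_L(A)-LG(A)|\le C|A| \tag{3}
$$
*for all $L$ and $A$. The Hausdorff distance $d_L$ between $\Gamma_L$ and $\Gamma$ satisfies $\|d_L\|_s\to0$.*

**Proof.** Let $|A|\le1$, drop it from the notation, and put $\bar V_L=\mathbb EV_L$. We have
$$
V_{L+1}=\max_{q\in\mathcal Q(\xi)}\sum_iq_i\big(\xi_i\cdot A\xi_i+V_L^i\big), \tag{4}
$$
where $\xi$ is the branching at the root and $V_L^i$ is computed on the $i$th subtree. Since $|V_{L+1}-V_L|\le\mathcal EF_L$, Lemma 3 gives
$$
|\bar V_{L+1}-\bar V_L|\le C. \tag{5}
$$

We first show that
$$
\mathbb E|V_L-\bar V_L|\le C. \tag{6}
$$
If $b=J+1$, then $q$ is unique. Conditioning on $\xi$ in (4) gives
$$
\operatorname{Var}V_{L+1}\le\mathbb EF_0^2+\Big(\mathbb E\sum_iq_i^2\Big)\operatorname{Var}V_L,
$$
and (6) follows because $\mathbb E\sum_iq_i^2<1$. If $b\ge J+2$, we argue as in [10]. Select distinct $q,q'\in\mathcal Q(\xi)$ as measurable functions of $\xi$. Using only these two vectors in (4), we get
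$$
\begin{aligned}
\bar V_{L+1}&\ge-\mathbb EF_0+\bar V_L+\tfrac12\mathbb E\Big|\sum_i(q_i-q_i')(V_L^i-\bar V_L)\Big|\\
&\ge-\mathbb EF_0+\bar V_L+\tfrac12\,\mathbb E\max_i|q_i-q'_i|\cdot\mathbb E|V_L-\bar V_L| .
\end{aligned}
$$
The second step is Jensen's inequality, given $\xi$ and the term with the largest coefficient. Now (6) follows from (5).

By (6), there is a constant $c$ such that $D_L=(V_L-\bar V_L-c)^+$ satisfies $\mathbb P(D_L>0)\le\delta$ for all $L$. By (4) and (5), $D_{L+1}\le F_0+C+TD_L$. Applying (2) with threshold zero gives $\|D_{L+1}\|_s\le C+\rho\|D_L\|_s$, and therefore
$$
\|(V_L-\bar V_L)^+\|_s\le C. \tag{7}
$$

Next, $V_{L+L'}$ is obtained by applying $\mathcal E$ to the sum of the first $L$ terms and the mark $V_{L'}$ at stage $L$. A measure that is optimal for $V_L$ can be chosen independently of these marks. This proves the first inequality in
$$
\bar V_L+\bar V_{L'}\le\bar V_{L+L'}\le\bar V_L+\bar V_{L'}+C .
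$$
The second follows from sublinearity, (7) and Lemma 3 applied to the mark $(V_{L'}-\bar V_{L'})^+$. By Fekete's lemma,
$$
G:=\lim_L\bar V_L/L=\sup_L\bar V_L/L=\inf_L(\bar V_L+C)/L .
$$
Together with (6), this proves (3). As a function of $A$, the limit $G$ is finite and sublinear, and it is nonpositive on negative semidefinite matrices. It is thus the support function of a set $\Gamma$ as described.

Finally, $d_L=\sup_{|A|\le1}|V_L(A)/L-G(A)|$. The function $V_L/L$ is Lipschitz with constant $V_L(I)/L\le G(I)+\epsilon_L$, where $\epsilon_L=(V_L(I)-\bar V_L(I))^+/L$ tends to zero in $L^s$ by (7). Applying (3) on finite nets of the unit ball shows that $d_L\to0$ in probability. Since $d_L\le2G(I)+\epsilon_L$, the convergence holds in $L^s$. $\square$

On a $\mu_K$-tree, we still write $d_L$ for the distance from $\Gamma_L$ to the set $\Gamma$ determined by $\mu$. For fixed $L$, it is a continuous function of finitely many branchings and has quadratic growth. Assumption (A) therefore gives
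$$
\lim_{L\to\infty}\lim_{K\to\infty}\|d_L\|_s=0. \tag{8}
$$

## 4 Buyer's and seller's prices

Let $W$ be a $J$-dimensional Brownian motion. For a $\Gamma$-valued process $\alpha$, progressively measurable in the filtration of $W$, put
$$
x^\alpha(t)=\int_0^t\alpha_u^{1/2}\,dW_u-\frac12\int_0^t\operatorname{diag}(\alpha_u)\,du .
$$
A constant control $a$ defines a semigroup $P^a_t$ with generator $\langle a,H\psi\rangle$, where
$$
(H\psi)_{ij}=\tfrac12(\partial_{ij}\psi-1_{\{i=j\}}\partial_j\psi).
$$

Let $\mathcal L$ be the set of 1-Lipschitz functions on $\mathbb R^J$ bounded by one in absolute value, and let
$$
N_t\varphi(y)=\sup_\alpha E\varphi(y+x^\alpha(t)).
$$
Then $N_t$ maps $\mathcal L$ into itself, and $|N_t\varphi-N_u\varphi|\le C|t-u|^{1/2}$ for $\varphi\in\mathcal L$. We use two standard facts:
$$
N_{t+u}\varphi=N_tN_u\varphi,\qquad \Big(\sup_{a\in\Gamma}P^a_{t/m}\Big)^m\varphi\to N_t\varphi\quad\text{as }m\to\infty. \tag{9}
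$$
The first is the dynamic programming principle [17, Chapter 3]. The second says that piecewise constant controls approximate the value function; see [18] or [16, Theorem 2.1].

We also need a bound on oscillations in the $K$th market. Let $B$ be the event that $\sqrt h|\eta_k|>1/2$ for some $k\le K$. Outside $B$, $\max_{i\le l}|x_{k+i}-x_k|$ is at most
$$
O_{k,l}:=\max_{i\le l}\Big|\sqrt h\sum_{j=k+1}^{k+i}\eta_j\Big|+h\sum_{j=k+1}^{k+l}|\eta_j|^2 .
$$
We have $1_B\le16h^2\sum_{j<K}F_j^2$. The inequalities of Burkholder–Davis–Gundy and Hölder give, for every $Q\in\mathcal M$,
$$
E^QO_{k,l}^4\le C\sum_{j=k}^{k+l-1}E^Q\big(h^2lF_j^2+h^4l^3F_j^4\big).
$$
By Lemma 3, for large $K$ and $k+l\le K$,
$$
\mathbb E\,\mathcal E1_B\le Ch,\qquad \mathbb E\,\mathcal EO_{k,l}^4\le C(lh)^2. \tag{10}
$$

We begin with European claims.

**Lemma 5** *If $k=k(K)\le K$ and $kh\to t\in(0,1]$, then*
$$
\Delta:=\sup_{\varphi\in\mathcal L}|\mathcal E\varphi(x_k)-N_t\varphi(0)|
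$$
*satisfies $\|\Delta\|_s\to0$ as $K\to\infty$.*

**Proof.** *Step 1: one block.* Let $\psi(u,y)$ be smooth and bounded, with bounded derivatives. For $R\in(-1,\infty)^J$, with logarithms taken componentwise,
$$
|\psi(u,y+\ln(1+R))-\psi(u,y)-\nabla\psi(u,y)\cdot R-R\cdot H\psi(u,y)R|\le C_\psi|R|^3 .
$$
This is Taylor's formula if $|R|\le1/2$, and it follows from boundedness otherwise.

Take $R=e^{x_L}-1$, and let $F^*$ be the maximum of $F_n$ over the stages $0,\dots,L-1$. Then
$$
\Big|R-\sqrt h\sum_{j\le L}\eta_j\Big|\le C_Lh(1+F^*)^{L/2}.
$$
Under every $Q\in\mathcal M$, we have $E^QR=0$ and the $\eta_j$ are orthogonal. Expanding also in time and maximizing over $Q$, we get
$$
\big|\mathcal E\psi(u+Lh,y+x_L)-\psi(u,y)-Lh\,[\partial_u\psi+G(H\psi)](u,y)\big|\le e \tag{11}
$$
for all $u$ and $y$, where
$$
e=C_\psi Lh\,d_L+C_{\psi,L}h^{3/2}(1+F^*)^{2L}.
$$
The same holds on every subtree, so $e$ defines a mark. By (8) and (A),
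$$
\lim_{L\to\infty}\limsup_{K\to\infty}\frac KL\|e\|_s=0. \tag{12}
$$

*Step 2: upper bound.* Fix $\varphi\in\mathcal L$ and let $w(u)=N_{t-u}\varphi$ for $u\le t$. By (9), $w(u)\ge P^a_\theta w(u+\theta)$ whenever $a\in\Gamma$ and $0\le\theta\le t-u$. Let $\psi$ be the convolution of $w$ with a smooth probability density supported in $(\varepsilon^2,2\varepsilon^2)\times\{|y|<\varepsilon\}$. Since $P^a_\theta$ commutes with translations, $\psi$ satisfies the same inequality up to time $t+\varepsilon^2$. Letting $\theta\downarrow0$ gives $\partial_u\psi+G(H\psi)\le0$.

Put $m=\lfloor k/L\rfloor$. Applying (11) on successive blocks, we obtain
$$
\mathcal E\psi(mLh,x_{mL})\le\psi(0,0)+\sum_{i<m}\mathcal Ee_{iL} .
$$
By Lemma 3, the sum has expectation at most $C(K/L)\|e\|_s$. For large $K$, both $|\psi(mLh,\cdot)-\varphi|$ and $|\psi(0,0)-N_t\varphi(0)|$ are at most $C\varepsilon$. The remaining $k-mL<L$ steps are negligible by (10). Letting $K\to\infty$, $L\to\infty$ and $\varepsilon\to0$, in this order, and using (12), we get
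$$
\mathbb E\big(\mathcal E\varphi(x_k)-N_t\varphi(0)\big)^+\to0. \tag{13}
$$

*Step 3: lower bound.* Define deterministic operators by $\Pi_l\varphi(y)=\mathbb E\,\mathcal E\varphi(y+x_l)$. They are monotone and commute with the addition of constants. Moreover, $\Pi_{l+l'}\varphi\ge\Pi_l\Pi_{l'}\varphi$. Indeed, on the first $l$ stages one can use a measure that is optimal for $\Pi_{l'}\varphi$ and independent of the later branchings.

Suppose first that $\varphi\in\mathcal L$ is smooth with bounded derivatives. For $a\in\Gamma$, the function $\psi(u)=P^a_{mLh-u}\varphi$ satisfies $\partial_u\psi+G(H\psi)\ge0$, and its derivatives are bounded uniformly in $a$ and $m$. Taking expectations in (11) and iterating gives
$$
\Pi_{mL}\varphi\ge P^a_{mLh}\varphi-m\,\mathbb Ee .
$$
By (10), (12) and mollification, it follows that for every $\varphi\in\mathcal L$, whenever $l\le K$ and $lh\to u$,
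$$
\Pi_l\varphi\ge\sup_{a\in\Gamma}P^a_u\varphi-o(1)
$$
uniformly on $\mathbb R^J$. The supremum again belongs to $\mathcal L$. Splitting $k$ into $m'$ nearly equal parts therefore gives
$$
\liminf_K\Pi_k\varphi(0)\ge\Big(\sup_{a\in\Gamma}P^a_{t/m'}\Big)^{m'}\varphi(0).
$$
By (9), the right side tends to $N_t\varphi(0)$ as $m'\to\infty$. Together with (13), this proves that $\mathcal E\varphi(x_k)\to N_t\varphi(0)$ in $L^1$.

*Step 4: uniformity.* By (10), $\mathbb E\,\mathcal E1_{\{|x_k|>c\}}\le Ch+Cc^{-4}$. The laws of $x^\alpha(t)$ are also tight, uniformly in $\alpha$. On each ball, $\mathcal L$ is totally bounded in the supremum norm. Hence $\mathbb E\Delta\to0$, and the claim follows because $\Delta\le2$. $\square$

We can now identify the limits of both prices. Note that $\Gamma$ depends only on $\mu$ and not on the claim.

**Theorem 6** *Under (A), for every admissible $\Phi$, the prices $\pi_K^-$ and $\pi_K^+$ converge in $L^1(\mathbb P)$ to*
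$$
\pi^-=\inf_\alpha\sup_\tau E\Phi(\tau,x^\alpha)\qquad\text{and}\qquad\pi^+=\sup_\alpha\sup_\tau E\Phi(\tau,x^\alpha),
$$
*respectively. Here $\alpha$ ranges over the $\Gamma$-valued controls and $\tau$ over the stopping times of $W$ with values in $[0,1]$.*

**Proof.** Fix $m$, and let $t_i=i/m$ and $k_i=\lfloor Kt_i\rfloor$ for $K\ge m$. Let $\Phi_i(y_1,\dots,y_i)$ be the value of $\Phi(t_i,\cdot)$ at the step path that equals $y_j$ on $[t_j,t_{j+1})$, with $y_0=0$. Consider the Bermudan claim that pays $\Phi_i(x_{k_1},\dots,x_{k_i})$ if exercised at stage $k_i$.

Round each stopping time up to the next $k_i$. By (1) and the boundedness of $\Phi$, the optimal stopping values of the two claims under any $Q$ differ by at most
$$
\frac Cm+C\,\mathcal E1_B+C\Big(\sum_{i<m}\mathcal EO^4_{k_i,\,k_{i+1}-k_i}\Big)^{1/4}.
$$
By (10), the expectation of this bound is at most $Cm^{-1/4}$ for large $K$. In the limit model, the same argument gives the bound $Cm^{-1/4}$ for every $\alpha$. In view of Theorem 2, it suffices to prove convergence of the Bermudan values for fixed $m$.

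Write $N^+=N_{1/m}$ and $N^-\varphi=-N_{1/m}(-\varphi)$, and define $\mathcal E_n^\pm$ from $\mathcal E_n$ in the same way. Let $w^\pm_m=\Phi_m$ and
$$
w^\pm_i(y_1,\dots,y_i)=\max\big\{\Phi_i(y_1,\dots,y_i),\ N^\pm[w^\pm_{i+1}(y_1,\dots,y_i,\cdot)](y_i)\big\}.
$$
These functions are bounded and Lipschitz.

The numbers $w_0^\pm$ are the Bermudan values in the limit model. Indeed, under any $\alpha$, conditional expectations over $[t_i,t_{i+1}]$ lie between $N^-$ and $N^+$, so the Snell envelope lies between $w_i^-$ and $w_i^+$. Conversely, fix a sign, partition the space of histories $(y_1,\dots,y_i)$ into countably many small cells, and choose on each cell an $\varepsilon$-optimal control for $N^\pm$, driven by the increments of $W$ after $t_i$. The concatenated control has a Snell envelope within $m\varepsilon$ of $w_i^\pm$.

On the tree, transition vectors can be selected separately at each node. The Bermudan values are therefore $U_0^\pm$, where $U^\pm_m=\Phi_m$ and $U^\pm_i(n)=\max\{\Phi_i,\mathcal E^\pm_nU^\pm_{i+1}\}$ at the nodes $n$ of stage $k_i$. Let $\Delta^i$ be the mark given by the quantity $\Delta$ of Lemma 5, with $k_{i+1}-k_i$ steps and $t=1/m$. Whatever the history, the function $w^\pm_{i+1}(y_1,\dots,y_i,y_i+\cdot)$ belongs to $C_m\mathcal L$. Evaluating $w^\pm$ along the scenario, we thus have
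$$
|U^\pm_i-w^\pm_i|(n)\le\mathcal E_n|U^\pm_{i+1}-w^\pm_{i+1}|+C_m\Delta^i_n .
$$
By iteration and Lemma 3,
$$
\|U^\pm_0-w^\pm_0\|_s\le C_m\sum_{i<m}\|\mathcal E\Delta^i_{k_i}\|_s\le C_m\sum_{i<m}\|\Delta^i_0\|_s,
$$
which tends to zero by Lemma 5. $\square$

## 5 The arbitrage-free interval

One might hope that the incompleteness of the individual nodes averages out over many stages, at least if the samples are adjusted to match prescribed moments. The next result shows that it does not.

**Theorem 7** *Assume (A), and that $\xi_1,\dots,\xi_b$ are $\mu$-almost surely distinct. Then the following conditions are equivalent.*

1. *The trees are complete, that is, $b=J+1$;*
2. *$\Gamma$ is a singleton;*
3. *$\pi^-=\pi^+$ for every admissible $\Phi$.*

*In this case, $\Gamma=\{\mathbb E\sum_iq_i\xi_i\xi_i^\top\}$, where $q$ is the only element of $\mathcal Q(\xi)$.*

**Proof.** If 1 holds, then (4) gives $\bar V_L=L\bar V_1$, which is linear in $A$. This proves 2 and the formula for $\Gamma$. Clearly, 2 implies 3.

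If $\Gamma$ contains distinct matrices $a$ and $a'$, choose a smooth compactly supported $\varphi$ with $P^a_1\varphi(0)\ne P^{a'}_1\varphi(0)$. For large $c$, the payoff $\Phi(t,\omega)=\varphi(\omega(t))+c(1+t)$ is admissible and is a submartingale under every control. Then $\tau=1$ is always optimal, and $\pi^-<\pi^+$. Thus 3 implies 2.

If 2 holds, then by (3),
$$
\mathbb E[V_1(A)+V_1(-A)]\le G(A)+G(-A)=0 .
$$
The integrand is nonnegative. Letting $A$ run through a basis, we see that, almost surely, $\sum_iq_i\xi_i\xi_i^\top$ is constant on $\mathcal Q(\xi)$. Since $\mathcal Q(\xi)$ contains a strictly positive vector, every signed measure on $\{\xi_1,\dots,\xi_b\}$ that annihilates the affine functions also annihilates the quadratic ones. Each quadratic function therefore agrees with an affine one on this set, and so the restrictions of affine functions form an algebra. This algebra contains the constants and separates the $b$ points, so it has dimension $b$. Hence $b\le J+1$. $\square$

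For convex payoffs on one asset, only the end points of $\Gamma$ matter. This is the familiar comparison principle of [12], for which we include the short argument.

**Corollary 8** *Assume (A), let $J=1$ and write $\Gamma=[\sigma_-^2,\sigma_+^2]$. For the American put $\Phi(t,\omega)=(\kappa e^{-rt}-S_0e^{\omega(t)})^+$, the limits $\pi^-$ and $\pi^+$ are its prices in the Black–Scholes models with volatilities $\sigma_-$ and $\sigma_+$.*

**Proof.** Let $\varphi$ be smooth with bounded derivatives, and convex as a function of $e^y$. Then so is $\psi(u)=P^a_{t-u}\varphi$, which means that $H\psi\ge0$. By Itô's formula,
$$
E\varphi(y+x^\alpha(t))-P^a_t\varphi(y)=E\int_0^t(\alpha_u-a)H\psi(u,y+x^\alpha(u))\,du .
$$
Thus $N^\pm\varphi=P_{1/m}^{\sigma_\pm^2}\varphi$. By mollification in $y$, this extends to bounded Lipschitz $\varphi$ that are convex in $e^y$. The recursion in the proof of Theorem 6 preserves this class, so $w_0^\pm$ are Bermudan Black–Scholes prices. Now let $m\to\infty$. $\square$

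## 6 Monte Carlo trees

If $\mu$ is a point mass, then (4) gives $G=V_1$, in agreement with [19]. For sampled trees, the obvious guess is $G=\mathbb EV_1$. We now show that this fails in Example 1 whenever the trees are incomplete. A linear change of variables shows that the set for a general $\Sigma$ is $\Sigma^{1/2}\Gamma\Sigma^{1/2}$, where $\Gamma$ is the set for $\Sigma=I$. We therefore take $\Sigma=I$ throughout this section.

**Theorem 9** *For Monte Carlo trees with $b\ge J+2$, we have $G(A)>\mathbb EV_1(A)$ for every $A\ne0$. For all $b\ge J+1$, every $a\in\Gamma$ is positive definite and satisfies*
$$
\operatorname{tr}a-J-\ln\det a\le2\ln b. \tag{14}
$$

**Proof.** Almost surely, each vertex of $\mathcal Q(\xi)$ is supported on $J+1$ affinely independent points. Its value $\sum_iq_i\xi_i\cdot A\xi_i$ is a rational function of these points. This function does not vanish identically, because linear images of a regular simplex realize every positive definite covariance. Hence $V_1(A)\ne0$ almost surely. Moreover, $V_1(A)$ is homogeneous of degree two in $\xi$, and $|\xi|$ is unbounded and independent of $\xi/|\xi|$. So $V_1(A)$ is an unbounded random variable.

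Let $q$ be optimal for $V_1(A)$, and let $q'$ be another element of $\mathcal Q(\xi)$. The vector $q'-q$ has entries of both signs, so, given $\xi$, the sum $\sum_i(q'_i-q_i)V_1^i$ is unbounded above. In (4) with $L=1$, $q'$ is therefore strictly better than $q$ with positive probability. It follows that $G(A)\ge\bar V_2/2>\bar V_1$.

For (14), we use the first moment bound for branching random walks; see [4]. The event $\xi\in\mathcal B$ depends only on the directions of the $\xi_i$ and is rotation invariant, so each $\xi_i$ is standard normal under $\mu$. Let $\Lambda$ be positive definite and $A=(I-\Lambda)/2$. Then $\exp V_L(A)$ is at most the sum of $\exp\sum_k\eta_k\cdot A\eta_k$ over the $b^L$ scenarios. By Jensen's inequality, $G(A)\le\ln b-\frac12\ln\det\Lambda$. Thus
$$
\operatorname{tr}a-\langle a,\Lambda\rangle+\ln\det\Lambda\le2\ln b\qquad\text{for all }a\in\Gamma.
$$
If $a$ were singular, the left side would be unbounded in $\Lambda$. Taking $\Lambda=a^{-1}$ gives (14). $\square$

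From now on, $J=1$, $V_L=V_L(1)$ and $z_i=|\xi_i|$. The $z_i$ are independent half-normal variables, independent of the signs. The number $\nu$ of positive returns is binomial with parameters $b$ and $1/2$, conditioned on $0<\nu<b$. A vertex of $\mathcal Q(\xi)$ is given by a pair $\xi_i>0>\xi_j$. It has weights $q=z_j/(z_i+z_j)$ and $1-q$, and its variance is
$$
qz_i^2+(1-q)z_j^2=z_iz_j .
$$

Put $\lambda=b/\sqrt{4\pi\ln b}$ and $Z_L=\lambda^{-L}e^{V_L/2}$. By (4), $Z_{L+1}$ has the law of $\Psi_bZ_L$, where
$$
\Psi_bZ=\max_{\xi_i>0>\xi_j}Y_i^{\,q}\,Y_j^{1-q},\qquad Y_i=\lambda^{-1}e^{z_i^2/2}Z^i,
$$
and the $Z^i$ are independent copies of $Z$, independent of $\xi$. For large $b$, this map remembers only the mean of $Z$. The mechanism is the stability of extreme value laws that makes the model of Brunet and Derrida [6] solvable. Let $\Theta_+$ and $\Theta_-$ be independent with $\mathbb P(\Theta_\pm\le t)=e^{-1/t}$.

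**Lemma 10** *Let $1<p<2$. Suppose that, along a sequence $b\to\infty$, the variables $Z=Z^{(b)}\ge0$ are bounded in $L^p$ and $\mathbb EZ\to w$. Then $\Psi_bZ$ converges to $w\sqrt{\Theta_+\Theta_-}$ in law, and its $p$th moment converges to that of the limit.*

**Proof.** Put $\ell=\sqrt{2\ln b}$ and fix $\varepsilon>0$ with $p(1+\varepsilon)<2$. Call a child *low* if $z_i<(1-\varepsilon)\ell$, *high* if $z_i>(1+\varepsilon)\ell$, and *middle* otherwise. Let $Y_\pm$ be the maximum of $Y_i$ over the children of the indicated sign. Define $Y_\pm^{\rm lo}$ and $Y_\pm^{\rm mid}$ similarly, with empty maxima equal to zero. Given the signs, the two sides are independent, and the moment bounds below hold uniformly in the signs.

Summing over the low children gives
$$
\mathbb E(Y^{\rm lo}_\pm)^p\le Cb\lambda^{-p}\int_0^{(1-\varepsilon)\ell}e^{(p-1)z^2/2}dz\le b^{-(p-1)(1-(1-\varepsilon)^2)+o(1)}\to0. \tag{15}
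$$
The Gaussian tail bound gives, for all $u>0$,
$$
b\,\mathbb P\big(z_i\ge(1-\varepsilon)\ell,\ e^{z_i^2/2}>\lambda u\big)\le C_\varepsilon/u. \tag{16}
$$
Hence the probability that some child that is not low has $Y_i>t$ is at most $C_\varepsilon\mathbb EZ/t$. Together with (15), this shows that each moment of $Y_\pm$ of order less than one is bounded in $b$.

By Mills' ratio,
$$
\tfrac b2\,\mathbb P\big(i\text{ is middle},\ e^{z_i^2/2}>\lambda u\big)\to1/u,
$$
uniformly for $u$ in compact subsets of $(0,\infty)$. Apply this with $u=t/Z^i$. By (16) and uniform integrability, very small and very large values of $Z^i$ are negligible, and so
$$
\tfrac b2\,\mathbb P(i\text{ is middle},\ Y_i>t)\to w/t .
$$
Since $\nu/b\to1/2$ in probability, $(Y_+^{\rm mid},Y_-^{\rm mid})$ converges in law to $(w\Theta_+,w\Theta_-)$.

For a pair of middle children, $|q-\frac12|\le\varepsilon/2$. The maximum over these pairs therefore lies between the smaller and the larger of the two numbers
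$$
(Y_+^{\rm mid})^{(1\pm\varepsilon)/2}\,(Y_-^{\rm mid})^{(1\mp\varepsilon)/2}.
$$
Both bounds converge in law. Their $p$th moments converge too, because moments of a slightly higher order are bounded. As $\varepsilon\downarrow0$, both limits tend to $w\sqrt{\Theta_+\Theta_-}$ in $L^p$.

It remains to show that, for fixed $\varepsilon$, the maximum over all other pairs tends to zero in $L^p$. By symmetry, assume that $z_i\ge z_j$, so that $q\le1/2$. If $j$ is low, then
$$
Y_i^{\,q}Y_j^{1-q}\le(1\vee Y_+)^{1/2}\big(Y_-^{\rm lo}+(Y_-^{\rm lo})^{1/2}\big).
$$
The right side tends to zero in $L^p$ by (15) and conditional independence.

Otherwise, $i$ is high and $j$ is not low. The standard exponential variable $\chi=(z_i^2+z_j^2)/2$ then exceeds $(1+\varepsilon^2)\ell^2$, and
$$
Y_i^{\,q}Y_j^{1-q}=\lambda^{-1}e^{z_iz_j/2}(Z^i)^q(Z^j)^{1-q}\le\lambda^{-1}e^{\chi/2}(Z^i+Z^j).
$$
The sum of the $p$th moments over these pairs is at most
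$$
Cb^2\lambda^{-p}\int_{(1+\varepsilon^2)\ell^2}^\infty e^{-(1-p/2)u}du=b^{-(2-p)\varepsilon^2+o(1)}\to0.\qquad\square
$$

**Theorem 11** *Let $\Gamma=[\sigma_-^2,\sigma_+^2]$ be the set for Monte Carlo trees with one asset of unit volatility. If $b=2$, then $\sigma_-^2=\sigma_+^2=2/\pi$. As $b\to\infty$,*
$$
\frac1{e\,b^2}\le\sigma_-^2\le\frac{2\pi+o(1)}{b^2},\qquad\sigma_+^2=\ln\frac{\pi b^2}{4\ln b}+o(1).
$$
*Moreover, $\sigma_+^2-\mathbb EV_1\to2(\ln\pi-\gamma)\approx1.135$, where $\gamma$ is Euler's constant.*

**Proof.** For $b=2$, Theorem 7 gives $\sigma_\pm^2=\mathbb Ez_1z_2=2/\pi$.

The lower bound on $\sigma_-^2$ follows from (14). By (3) with $A=-1$, $\sigma_-^2$ is at most the expected product of the smallest $z_i$ on the two sides. The half-normal hazard rate is at least $\sqrt{2/\pi}$, so the minimum of $j$ such variables has mean at most $\sqrt{\pi/2}/j$. By the exponential concentration of $\nu/b$,
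$$
\sigma_-^2\le\frac\pi2\,\mathbb E\frac1{\nu(b-\nu)}=\frac{2\pi+o(1)}{b^2}.
$$

For $\sigma_+^2$, we must show that $\sigma_+^2/2-\ln\lambda\to\ln\pi$. Let $c_p=\|\sqrt{\Theta_+\Theta_-}\|_p$. Since $\mathbb E\sqrt{\Theta_\pm}=\sqrt\pi$, we have $c_p\to\pi$ as $p\downarrow1$. Lemma 10, applied along subsequences on which the means converge, gives
$$
\sup_{Z\ge0,\ \|Z\|_p\le1}\|\Psi_bZ\|_p\le c_p+o(1).
$$
By homogeneity, $\|Z_L\|_p\le(c_p+o(1))^L$, where the $o(1)$ does not depend on $L$. By Jensen's inequality,
$$
\sigma_+^2/2-\ln\lambda=\lim_L\tfrac1L\mathbb E\ln Z_L\le\ln(c_p+o(1)).
$$
Letting $b\to\infty$ and then $p\downarrow1$ proves the upper bound.

For the lower bound, fix $L\ge1$. Starting from $Z_0=1$, Lemma 10 shows by induction that, as $b\to\infty$, $Z_L$ is bounded in $L^p$ and converges in law to $\pi^{L-1}\sqrt{\Theta_+\Theta_-}$. We check that $\ln Z_L$ is uniformly integrable. Only its negative part is in question.

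Let $\hat z$ be the smaller of the two one-sided maxima of the $z_i$. Then $\ln Z_1\ge\hat z^2/2-\ln\lambda\ge-\ln\lambda$. For $0\le u\le\ln\lambda$, the lower Gaussian tail bound gives $\mathbb P(z_i^2/2>\ln\lambda-u)\ge ce^u/b$ with an absolute constant $c>0$. Given that $b/4\le\nu\le3b/4$, the probability that $\ln Z_1<-u$ is thus at most $2\exp(-ce^u/4)$. The other values of $\nu$ have probability exponentially small in $b$. Hence $\|(\ln Z_1)^-\|_2$ is bounded in $b$.

Now let $Q$ use the two extreme children at every node. Then $\ln Z_L$ is at least the sum, over $k<L$, of the $Q$-average of the mark $\ln Z_1$ at stage $k$. The weights in each average are independent of the marks being averaged, so $\|(\ln Z_L)^-\|_2\le L\|(\ln Z_1)^-\|_2$. This proves uniform integrability.

Since $\mathbb E\ln\Theta_\pm=\gamma$, we conclude that
$$
\mathbb E\ln Z_L\to(L-1)\ln\pi+\gamma .
$$
By (3), $\sigma_+^2/2-\ln\lambda\ge\frac1L\mathbb E\ln Z_L$. Letting $b\to\infty$ and then $L\to\infty$ gives the lower bound. The case $L=1$ gives $\mathbb EV_1=2\ln\lambda+2\gamma+o(1)$, which proves the last statement. $\square$

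By Corollary 8, these are the variances at which the linear programs of [21] price an American put in the limit of many stages. Even the complete tree with $b=2$ prices it at only $2/\pi$ times the variance of the model from which it was sampled.

The limits in Theorem 11 are taken first in $K$ and then in $b$. We have not obtained a rate of convergence in Theorem 6, nor the exact constant in the asymptotics of $\sigma_-$.

## References

[1] D. J. Aldous and A. Bandyopadhyay. A survey of max-type recursive distributional equations. *Ann. Appl. Probab.*, 15:1047–1110, 2005.

[2] O. Angel, G. Ray, and Y. Spinka. A noisy min-max game on trees. arXiv:2605.11539, 2026.

[3] M. Avellaneda, A. Levy, and A. Parás. Pricing and hedging derivative securities in markets with uncertain volatilities. *Appl. Math. Finance*, 2:73–88, 1995.

[4] J. D. Biggins. Chernoff's theorem in the branching random walk. *J. Appl. Probab.*, 14:630–636, 1977.

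[5] M. Broadie and P. Glasserman. Pricing American-style securities using simulation. *J. Econom. Dynam. Control*, 21:1323–1352, 1997.

[6] É. Brunet and B. Derrida. Exactly soluble noisy traveling-wave equation appearing in the problem of directed polymers in a random medium. *Phys. Rev. E*, 70:016106, 2004.

[7] L. A. Caffarelli, P. E. Souganidis, and L. Wang. Homogenization of fully nonlinear, uniformly elliptic and parabolic partial differential equations in stationary ergodic media. *Comm. Pure Appl. Math.*, 58:319–361, 2005.

[8] A. Camcı and M. Ç. Pınar. Pricing American contingent claims by stochastic linear programming. *Optimization*, 58:627–640, 2009.

[9] D. Criens. Robust market convergence: from discrete to continuous time. arXiv:2402.16108, 2024.

[10] F. M. Dekking and B. Host. Limit distributions for minimal displacement of branching random walks. *Probab. Theory Related Fields*, 90:403–426, 1991.

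[11] Y. Dolinsky, M. Nutz, and H. M. Soner. Weak approximation of $G$-expectations. *Stochastic Process. Appl.*, 122:664–675, 2012.

[12] N. El Karoui, M. Jeanblanc-Picqué, and S. E. Shreve. Robustness of the Black and Scholes formula. *Math. Finance*, 8:93–126, 1998.

[13] H. Föllmer and A. Schied. *Stochastic Finance: An Introduction in Discrete Time*. Walter de Gruyter, Berlin, 2002.

[14] A. Geyer, M. Hanke, and A. Weissensteiner. No-arbitrage conditions, scenario trees, and multi-asset financial optimization. *European J. Oper. Res.*, 206:609–613, 2010.

[15] H. He. Convergence from discrete- to continuous-time contingent claims prices. *Rev. Financ. Stud.*, 3:523–546, 1990.

[16] E. R. Jakobsen, A. Picarelli, and C. Reisinger. Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems. arXiv:1901.01193, 2019.

[17] N. V. Krylov. *Controlled Diffusion Processes*. Springer, New York, 1980.

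[18] N. V. Krylov. Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies. *Electron. J. Probab.*, 4(2):1–19, 1999.

[19] R. Nakajima, M. Kumon, A. Takemura, and K. Takeuchi. Approximations and asymptotics of upper hedging prices in multinomial models. *Japan J. Indust. Appl. Math.*, 29:1–21, 2012.

[20] J. Obłój and J. Wiesel. Robust estimation of superhedging prices. *Ann. Statist.*, 49:508–530, 2021.

[21] T. Pennanen and A. King. Arbitrage pricing of American contingent claims in incomplete markets – a convex optimization approach. IBM Research Report, 2004.
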